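# Sharp Peak-Input Tail Bounds for Global Control of a Class of Stochastic Strict-Feedback Systems with Unknown Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how heavy the tail of the control input must be if one controller is to prevent explosion for all unknown nonlinearities in a stochastic strict-feedback system of order $n$. The systems have unit control gains and bounded smooth diffusion coefficients, the first of which is bounded away from zero on a half-line containing the initial output. Let $U(h)$ bound the $e^{-h}$-upper quantile of the finite-horizon peak input, up to constants, when the unknown terms happen to be zero or bounded. With no prior growth bound, such a causal controller exists if and only if
$$\int_1^\infty\big(h^{n-1}U(h)\big)^{-1/(2n-1)}\,dh<\infty .$$
Under a polynomial bound of known degree $q>1$ and unknown coefficient, the critical exponent is $\beta=n-(2n-1)/(q+1)$. The choice $U(h)=h^\beta$ is impossible, while every nondecreasing $U$ with $U(h)/h^\beta\to\infty$ is attainable. The matching controllers also regulate the state and the input exponentially when the drift and the noise vanish at least linearly at the origin.

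## 1. Introduction

Backstepping is the standard design method for lower-triangular nonlinear systems. It was extended to Itô equations in [1,2], and an adaptive version for unknown noise covariance was given in [3]. These designs use known nonlinearities or known bounding functions. When neither is available, a neural network is often inserted into each virtual control [4]. The network approximates only on a compact set, so the guarantees are usually semi-global.

Chen, Gui, Guan, Wang and Zhou [5] state a global result. Their plant contains unknown parameters, disturbances and smooth unknown functions of unrestricted growth. They assert that a finite Gaussian network with adaptive bounds gives global asymptotic stability in probability. An elementary escape argument (Lemma 3 below) shows that this cannot hold as stated. We ask what the global guarantee costs when every causal controller is allowed.

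For deterministic plants, funnel control [6] and approximation-free prescribed performance control [7] handle unknown functions through gains that diverge at a boundary. A stochastic version in [8] constrains the mean of a Langevin system. Limits on adaptive feedback are known in discrete time, including critical growth exponents [9,10] and an exact minimax state peak [11]. In continuous time, [12] obtains minimax regret laws for an unknown gain. The closest input lower bound that we know is [13], which shows that certain known linear Itô systems cannot be stabilized when the average second moment of the input is too small. These works do not determine the input tail forced by an unknown nonlinearity.

The contributions are as follows. They concern system (1) under Assumptions 1 and 2. Tails are measured over a finite horizon on plants with bounded unknown terms, and the lower bounds require the output to start where the noise is nondegenerate.

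(i) For unknown functions of unrestricted growth, an integral test characterizes the attainable tails. The quantile growth $h^n\log^a(1+h)$ is attainable exactly when $a>2n-1$.

(ii) For a polynomial bound of degree $q>1$ with an unknown parameter, the critical growth is $h^\beta$, with $\beta=n-(2n-1)/(q+1)$. This exponent increases from the Gaussian value $1/2$ to $n$ as $q$ increases from $1$ to $\infty$.

(iii) The bounds are matched by explicit networks with countably many saturating units. On plants with an equilibrium at the origin, these controllers give the global state convergence sought in [5].

The lower bound uses the classical comparison of two statistically close plants; see [14] for its use in control. The design borrows the diverging gain from [6,7] and the compensation of filter lag from command-filtered backstepping [15].

## 2. Problem formulation and preliminaries

### 2.1. Plant dynamics

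Consider
$$
dx_i=\big(x_{i+1}+F_i(x,t)\big)dt+\phi_i(\bar x_i)^Td\omega,\qquad 1\le i\le n,\qquad x_{n+1}=u. \tag{1}
$$
Here $\bar x_i=(x_1,\dots,x_i)$, the output is $x_1$, the initial state $x^0$ is deterministic, and $\omega$ is a standard vector Wiener process. The functions $\phi_i$ are fixed, and a *plant* is a choice of $F$.

**Assumption 1.** The $\phi_i$ are smooth and $|\phi_i|\le\sigma$. There are $\ell\ge0$ and $\sigma_0>0$ such that $|\phi_1(x_1)|\ge\sigma_0$ for $x_1\ge\ell$.

**Assumption 2.** $F$ is continuous and is locally Lipschitz in $x$, uniformly on bounded time intervals. For some unknown nondecreasing function $b$, we have $|F_i(x,t)|\le b(|\bar x_i|)$.

Let $\mathcal A$ be the class of all such plants. For $q>1$, let $\mathcal P_q$ consist of those admitting $b(s)=p(1+s^q)$ for some unknown $p$. A plant is *bounded* if $b$ can be taken constant. It *has an equilibrium* if $\phi_i(0)=0$ for all $i$ and, for some $p$, $|F_i(x,t)|\le p|\bar x_i|$ whenever $|\bar x_i|\le1$.

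**Remark 1.** The term $F_i$ collects the parametric term, the unknown function and the disturbance of [5]. The assumptions of [5] imply both the bound in Assumption 2 and the linear bound on $F_i$ near the origin.

**Definition 1.** A *controller* is a progressively measurable rule that computes $u(t)$ from the past of $x$ and possibly an independent random seed. We require local well-posedness for the class of plants under discussion:

- There is a solution on a maximal stochastic interval $[0,\zeta)$, with $x$ continuous and $u$ locally bounded. It is a nonanticipating measurable function of the Wiener process and the seed.
- Every local solution with the same Wiener process and seed is a restriction of it.

We call $\{\zeta<\infty\}$ *explosion*. The controller is *global* for a class if $\zeta=\infty$ almost surely for every plant in the class and every $x^0$.

**Definition 2.** Let $U:[1,\infty)\to(0,\infty)$ be nondecreasing, and put $u_T^*=\sup\{|u(t)|:t\le T,\ t<\zeta\}$. A controller has *profile* $U$ at $(F,x^0,T)$ if, for some $C_0$,
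$$
P\{u_T^*>C_0U(h)\}\le C_0e^{-h}\qquad(h\ge1). \tag{2}
$$

**Definition 3.** A controller *regulates* a plant if, for all $R,\delta>0$, there is $C$ such that
$$
P\big\{\zeta=\infty\text{ and }|x(t)|+|u(t)|\le C|x^0|e^{-t/2}\text{ for all }t\ge0\big\}\ge1-\delta\qquad(|x^0|\le R).
$$

Regulation implies stability in probability and almost sure convergence of $x$ to zero. This is asymptotic stability in the large as defined in [5]. Throughout, write
$$
J(U)=\int_1^\infty\big(h^{n-1}U(h)\big)^{-1/(2n-1)}dh,\qquad \beta=n-\frac{2n-1}{q+1},\qquad h_j=2^j\quad(j\ge1).
$$
The letters $C,c$ denote positive deterministic constants that may change from line to line.

**Lemma 1** [16]. Let $N$ be a continuous local martingale with $N(0)=0$.

(a) For $a,y>0$, $P\{\exists t:N(t)\ge a\langle N\rangle_t/2+y\}\le e^{-ay}$. In particular, if $\langle N\rangle_T\le s$, then $P\{\sup_{t\le T}|N(t)|\ge y\}\le2e^{-y^2/(2s)}$.

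(b) On an extension of the probability space, $N(t)=B(\langle N\rangle_t)$ for a Brownian motion $B$.

We also need a form of Lévy's modulus of continuity.

**Lemma 2.** Let $N_1,\dots,N_n$ be Itô integrals with respect to $\omega$. On an extension of the space there is a random variable $\Xi\ge1$ with $P\{\Xi>h\}\le Ce^{-h}$ for which the following holds almost surely. Whenever $\Gamma\ge1$, $0<\tau\le1$ and $d\langle N_i\rangle/ds\le\Gamma^2$ on $[0,t]$,
$$
|N_i(s')-N_i(s)|^2\le C\Gamma^2\tau\big(\Xi+\log(1+t)+\log\Gamma+\log(1/\tau)\big)
$$
for all $0\le s\le s'\le t$ with $s'-s\le\tau$. The constants depend only on $n$.

*Proof.* Write $N_i=B_i(\langle N_i\rangle)$. For integers $k\in\mathbb Z$ and $m\ge0$, let
$$O_{ikm}=\sup_{0\le s\le2^{k+1}}|B_i(m2^k+s)-B_i(m2^k)|.$$
Lemma 1(a) gives $P\{O_{ikm}^2>2^{k+2}y\}\le2e^{-y}$. Set
$$\Xi=\max\Big\{1,\ \sup_{i,k,m}\big(2^{-k-2}O_{ikm}^2-|k|-2\log(1+m)\big)\Big\}.$$
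A union bound gives the tail estimate. For the increment, choose $k$ with $2^{k-1}<\Gamma^2\tau\le2^k$, and let $m=\lfloor2^{-k}\langle N_i\rangle_s\rfloor\le t/\tau$. Then $|N_i(s')-N_i(s)|\le2O_{ikm}$, which gives the claim. ∎

### 2.2. Finite adaptive networks

For system (1), the controller of [5] has the form
$$
u=k(x,\theta),\qquad\dot\theta=g(x,\theta), \tag{3}
$$
where $\theta$ is finite-dimensional and $k,g$ are locally Lipschitz on the whole space. We record why this form is insufficient, without claiming novelty for the argument.

**Lemma 3.** No controller of the form (3) is global for $\mathcal A$. Explosion occurs with positive probability for a plant $F=(f_1(x_1),0,\dots,0)$ with $f_1$ smooth and $f_1(0)=0$.

*Proof.* Take $x_1^0=3$ and put $M_i(t)=\int_0^{t\wedge\zeta}\phi_i^Td\omega$. By Lemma 1 there is $t_0>0$, independent of $f_1$, such that $|M|\le1$ on $[0,t_0]$ with probability at least $1/2$. Work on this event, and put $Z=(x_2,\dots,x_n,\theta)$ and $y=x_1-M_1$.

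Choose a continuous $B(y)\ge1$ that bounds $|x_2|$ and the norm of the drift of $Z$ whenever $|x_1-y|\le1$ and $|Z-Z(0)|\le2$. Fix $K$ with $\pi/K<\min\{1,t_0\}$. Choose a smooth $f_1$, zero on $(-\infty,0]$, such that
$$f_1(x_1)\ge B(y)\big(1+K(1+y^2)\big)\qquad(y\ge2,\ |x_1-y|\le1).$$
While $t<t_0\wedge\zeta$ and $|Z-Z(0)|\le2$, we have $\dot y\ge KB(y)(1+y^2)$. Hence $t\le\int_0^tB(y)ds\le\pi/K$ and $|Z-Z(0)|\le1+\pi/K<2$. The bound on $Z$ therefore persists, and $\zeta\le\pi/K$. ∎

## 3. Lower bound analysis

Fix an arbitrary controller with profile $U$ at $(F^0,x^0,T)$, where $F^0$ is bounded, $x_1^0>\ell$ and $T>0$. We treat two cases together:

- Case A: $J(U)=\infty$, with plant class $\mathcal A$.
- Case B: $U(h)=h^\beta$, with plant class $\mathcal P_q$.

Given $\delta>0$, we construct a plant in the class that explodes before time $T$ with probability at least $1-\delta$.

**Step 1: an escape speed.** We find a smooth nondecreasing function $v$ on $[1,\infty)$ with
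$$
v(h)\ge\sqrt h,\qquad\int_1^\infty\frac{dh}{v(h)}=\infty,\qquad\tau(h):=\int_h^\infty\frac{ds}{v(s)^2}<\infty,\qquad W(h)\le Cv(h), \tag{4}
$$
where
$$
W(h)=U(2h)\quad(n=1),\qquad W(h)=\int_1^h\frac{\tau(s)^{n-2}U(2s)}{v(s)^2}\,ds\quad(n\ge2).
$$

In Case B take $v(h)=h^a$ with $a=q/(q+1)\in(1/2,1)$. Then $\beta=(2n-1)a-(n-1)$. For $n=1$ this says $\beta=a$. For $n\ge2$ the integrand in $W$ is a constant multiple of $s^{a-1}$. Thus (4) holds.

In Case A put
$$d_j=\min\Big\{1,\big(h_j^n/U(2h_j)\big)^{1/(2n-1)}\Big\}.$$
Monotonicity of $U$ and a dyadic decomposition of $J(U)$ give $\sum_jd_j=\infty$.

Call $j$ *good* if $d_l\le2^{(l-j)/4}d_j$ for all $l\ge j$. For any $j$, the sequence $2^{-l/4}d_l$, $l\ge j$, attains its maximum. A maximizer $l$ is good and satisfies $d_j\le2^{-(l-j)/4}d_l$. Summing over $j$ shows that $\sum_{l\text{ good}}d_l=\infty$.

Put $v_j=h_j/d_j$ and $t_j=h_j/v_j^2$. For good indices $l\ge j$,
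$$
v_l\ge2^{3(l-j)/4}v_j,\qquad t_l\le2^{-(l-j)/2}t_j,\qquad U(2h_j)\le v_jt_j^{1-n}. \tag{5}
$$
For good $j$, let $I_j$ be the set of $h\ge1$ for which $j$ is the least good index with $h_j\ge h$. Then $(h_j/2,h_j]\subset I_j\subset[1,h_j]$. Choose $v$ smooth and nondecreasing, with $v\ge v_j$ on $I_j$ and $v=v_j$ on $[h_j/2,3h_j/4]$.

It follows that $v(h)\ge h$ and $\int dh/v\ge\frac14\sum_{j\text{ good}}d_j=\infty$. For $h\in I_j$,
$$\tau(h)\le\sum_{l\ge j,\ l\text{ good}}t_l\le4t_j.$$
If $n=1$, (5) gives $W\le v$. If $n\ge2$, the contribution of $I_j$ to $W$ is at most
$$(4t_j)^{n-2}\,v_jt_j^{1-n}\,t_j=4^{n-2}v_j.$$
These bounds grow geometrically along good indices, so $W\le Cv$. This proves (4).

**Step 2: the plant.** Let $H\ge2$ be an integer and let $K\ge1$. We will choose $H$ first and $K$ afterwards. Define
$$X(h)=x_1^0+\frac1{4K}\int_{2H}^h\frac{ds}{v(s)}\qquad(h\ge1).$$
By (4), $X$ increases to infinity. Take $K$ large enough that $X(1)>\ell$. There is then a smooth function $\gamma$ on $\mathbb R$, zero on $(-\infty,\ell]$, such that $\gamma(X(h))=Kv(h)$ for $h\ge H$. Put
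$$
G(y)=\frac H2+\int_{x_1^0}^y\gamma(s)\,ds,\qquad f_i(\bar x_i)=\gamma(x_1)\,\phi_i(\bar x_i)^T\phi_1(x_1). \tag{6}
$$
Then $G(X(h))=h/4$ for $h\ge H$, and $G$ is convex on $[X(H),\infty)$.

The $f_i$ are smooth and vanish at the origin, and $F^0+f\in\mathcal A$. In Case B, $X(h)$ grows like $h^{1/(q+1)}$. Hence $|\gamma(y)|\le C(1+|y|^q)$ and $F^0+f\in\mathcal P_q$.

For the rest of this section, $P$ governs the closed loop with plant $F^0+f$.

**Step 3: transfer of the input bound.** Let $\chi(t)=\gamma(x_1)\phi_1(x_1)$ for $t<\zeta$, and let $\chi(t)=0$ afterwards. Put
$$\Lambda(t)=\int_0^t|\chi|^2ds,\qquad N(t)=\int_0^t\chi^Td\omega,\qquad\eta(t)=H+\Lambda(t).$$
For an integer $k\ge H$, let $T_k=T\wedge\inf\{t:\Lambda(t)\ge k\}$. Since $\Lambda(T_k)\le k$, the density
$$\frac{dQ_k}{dP}=\exp\big(-N(T_k)-\Lambda(T_k)/2\big)$$
defines a probability measure. By Girsanov's theorem, $\tilde\omega(t)=\omega(t)+\int_0^{t\wedge T_k}\chi\,ds$ is a Wiener process under $Q_k$. The seed keeps its law and is independent of $\tilde\omega$. Also,
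$$E_{Q_k}(dP/dQ_k)^2=E_{Q_k}\exp\Big(2\int_0^{T_k}\chi^Td\tilde\omega-\Lambda(T_k)\Big)\le e^k.$$

Since $f_i=\phi_i^T\chi$, the process $x$ solves the closed loop with plant $F^0$ and noise $\tilde\omega$ on $[0,T_k\wedge\zeta)$. By Definition 1 and (2), the event
$$\mathcal E_k=\Big\{\sup_{t<T_k\wedge\zeta}|u(t)|>C_0U(2k)\Big\}$$
has $Q_k(\mathcal E_k)\le C_0e^{-2k}$. The Cauchy–Schwarz inequality gives $P(\mathcal E_k)\le\sqrt{C_0}\,e^{-k/2}$.

For $t<T\wedge\zeta$, the integer $k=\max\{H,\lfloor\Lambda(t)\rfloor+1\}$ satisfies $t<T_k$ and $k\le\eta(t)$. We combine the resulting input bound with Lemma 1(a), applied to $-N$ and to $M_i=\int\phi_i^Td\omega$. Outside an event of probability at most
$$\sqrt{C_0}\sum_{k\ge H}e^{-k/2}+e^{-H/8}+2ne^{-H/(2\sigma^2T)},$$
we obtain
$$
|u(t)|\le C_0U(2\eta(t)),\qquad N(t)>-\eta(t)/4,\qquad|M_i(t)|\le\sqrt H\qquad(t<T\wedge\zeta). \tag{7}
$$
The probability bound does not depend on $K$. Fix $H$ so that it is at most $\delta$.

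**Step 4: escape.** Work on the event (7). Initially $x_1^0=X(2H)>X(\eta(0))$. Suppose that $x_1\ge X(\eta)$ on $[0,t]$, where $t<T\wedge\zeta$. On this interval,
$$\gamma(x_1)\ge Kv(\eta),\qquad\dot\eta\ge\sigma_0^2K^2v(\eta)^2.$$
Consequently,
$$
s'-s\le\frac{\tau(\eta(s))}{\sigma_0^2K^2}\qquad(0\le s\le s'\le t). \tag{8}
$$

For $n\ge2$, express $x_2$ by repeated integration of equations $2,\dots,n$ in (1). Since $\int_0^s|f_i|\le\sigma\sqrt{T\Lambda(s)}$, all terms other than the input contribute at most $C\sqrt\eta$. Thus, for $s'\le t$,
$$|x_2(s')+F_1^0|\le C\sqrt{\eta(s')}+\int_0^{s'}(s'-s)^{n-2}|u(s)|\,ds.$$
By (7), (8) and the substitution $h=\eta(s)$, the integral is at most $CW(\eta(s'))$. By (4),
$$
|x_2+F_1^0|\le C_1v(\eta)\quad\text{on }[0,t], \tag{9}
$$
where $C_1$ does not depend on $K\ge1$. For $n=1$ we have $x_2=u$, and (9) follows directly from (7) and (4).

Take $K\ge2C_1/\sigma_0^2$. Then $|x_2+F_1^0|\le|\phi_1|^2\gamma/2$ on $[0,t]$. By convexity, the Itô drift of $G(x_1)$ satisfies
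$$\gamma\,(x_2+F_1^0)+|\phi_1|^2\gamma^2+\tfrac12|\phi_1|^2G''\ge\tfrac12\dot\Lambda.$$
Hence $G(x_1(t))\ge\eta(t)/2+N(t)>\eta(t)/4$, which means that $x_1(t)>X(\eta(t))$. By continuity, this inequality holds throughout $[0,T\wedge\zeta)$.

Now (8) gives $T\wedge\zeta\le\tau(H)/(\sigma_0^2K^2)$. Increasing $K$ makes this smaller than $T$, so $\zeta<T$.

The four steps prove the following result.

**Theorem 1.** Under Assumptions 1 and 2, let a controller have profile $U$ at $(F^0,x^0,T)$, where $F^0$ is bounded, $x_1^0>\ell$ and $T>0$. Let $\delta>0$.

(I) If $J(U)=\infty$, there are smooth functions $f_i(\bar x_i)$ with $f_i(0)=0$ such that the plant $F^0+f\in\mathcal A$, started at $x^0$, satisfies $P\{\zeta<T\}\ge1-\delta$.

(II) If $q>1$ and $U(h)=h^\beta$, the same conclusion holds with $F^0+f\in\mathcal P_q$.

## 4. Control design and stability analysis

We now treat the complementary cases:

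- Case A: $J(U)<\infty$, with plant class $\mathcal A$.
- Case B: $U(h)/h^\beta\to\infty$, with plant class $\mathcal P_q$.

### 4.1. Network parameters

We choose new widths $d_j>0$ such that, for some $\kappa\in(0,1/2)$,
$$
d_1=1,\qquad2^{-\kappa}\le d_{j+1}/d_j\le2^\kappa,\qquad U_j:=h_j^n/d_j^{2n-1}\le CU(h_j). \tag{10}
$$

In Case A, the numbers $e_j=(h_j^n/U(h_j))^{1/(2n-1)}$ are summable. Indeed, $e_j/2$ is at most the part of $J(U)$ over $[h_j/2,h_j]$. Take $\kappa=1/4$ and $d_j=c\sum_{l\ge1}2^{-|j-l|/4}e_l$, with $c$ chosen so that $d_1=1$. Then (10) holds and $\sum_jd_j<\infty$.

In Case B, take $\kappa=1/(q+1)$ and put
$$\bar\mu_j=\min\Big\{j,\ \inf_{l\ge j}\big(U(h_l)h_l^{-\beta}\big)^{1/(2n-1)}\Big\},\qquad\mu_1=\bar\mu_1,\qquad\mu_{j+1}=\min\{\bar\mu_{j+1},2^{\kappa/2}\mu_j\}.$$
The sequence $\mu_j$ is positive, nondecreasing and unbounded, and $\mu_j\le j$. Take $d_j=ch_j^\kappa/\mu_j$, normalized so that $d_1=1$. Then (10) holds, and $d_{j+1}\ge2^{\kappa/2}d_j$.

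In both cases define amplitudes, time constants and thresholds by
$$v_j=h_j/d_j,\qquad\tau_j=d_j/v_j,\qquad a_0=0,\qquad a_j=d_1+\dots+d_j.$$
By (10), both $v_j$ and $1/\tau_j$ increase at least geometrically. Moreover,
$$
h_j^{1/2}\le v_j\le h_j^2,\qquad2\le\tau_j^{-1}\le h_j^2,\qquad U_j=v_j\tau_j^{1-n},\qquad a_j/v_j\to0. \tag{11}
$$

In Case B we also have $a_j\le Cd_j$ and $v_j/d_j^q=(\mu_j/c)^{q+1}$. Fix $\nu$ with $q/(q+1)<\nu<q/2$. Since $\mu_1\le\mu_j\le j$ and $q>1$,
$$
a_j^q/v_j\to0,\qquad v_j\le Ch_j^\nu,\qquad\tau_j^{-1}\le Cv_j^{q-1}. \tag{12}
$$

The network consists of the units
$$s_j(\rho)=v_j\operatorname{sgn}(\rho)\min\Big\{1,\frac{(|\rho|-a_{j-1})_+}{d_j}\Big\},\qquad S(\rho)=\sum_{j\ge1}s_j(\rho).$$
Only the first $j$ units can be nonzero when $|\rho|\le a_j$.

### 4.2. Recursive design

Let $\varepsilon(t)=|x^0|e^{-t}$, or $\varepsilon(t)=e^{-t}$ if $x^0=0$. At stage $i$, a signal $\rho_i$ drives one filter of order $n$ for each unit:
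$$
\xi_{ij0}=\varepsilon s_j(\rho_i),\qquad\tau_j\dot\xi_{ijk}=\xi_{ij,k-1}-\xi_{ijk},\qquad\xi_{ijk}(0)=0\quad(1\le k\le n). \tag{13}
$$
Put
$$w_i=\sum_j\xi_{ijn},\qquad m_i=\sum_j\tau_j\sum_{k=1}^n\xi_{ijk}.$$
Summing (13) gives $\dot m_i=\varepsilon S(\rho_i)-w_i$. The first $n-1$ derivatives of $w_i$ are linear combinations of filter states, so no measured signal is differentiated below.

**Step 1.** Set $z_1=x_1$, $\rho_1=(z_1-m_1)/\varepsilon$ and $\alpha_1=-w_1$.

**Step $i$** ($2\le i\le n$). Set
$$z_i=x_i-\alpha_{i-1},\qquad\rho_i=\frac{z_i-m_i}{\varepsilon},\qquad\alpha_i=\dot\alpha_{i-1}-w_i=-\sum_{l\le i}w_l^{(i-l)}.$$

**Final step.** Apply
$$
u=\alpha_n. \tag{14}
$$
With $z_{n+1}=0$, we have $dz_i=(z_{i+1}-w_i+F_i)dt+\phi_i^Td\omega$. Therefore
$$
d\rho_i=\Big(\rho_i+\frac{z_{i+1}+F_i}{\varepsilon}-S(\rho_i)\Big)dt+dN_i,\qquad N_i(t)=\int_0^{t\wedge\zeta}\frac{\phi_i^T}{\varepsilon}\,d\omega, \tag{15}
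$$
and $|\rho_i(0)|\le1=a_1$.

### 4.3. Stability analysis

Let the *level* $L_i=L_i(t)$ be the least $j\ge1$ such that $|\rho_i|\le a_j$ on $[0,t]$. Put
$$L=\max_iL_i,\qquad A_i=a_{L_i},\qquad P_i=\max_{l\le i}v_{L_l}\tau_{L_l}^{-(i-l)},\qquad A_{n+1}=P_0=0.$$
These quantities are nondecreasing in time.

Filters with $j>L_i$ are still zero. For the others,
$$\tau_j\frac d{dt}\frac{\xi_{ijk}}{\varepsilon}=\frac{\xi_{ij,k-1}}{\varepsilon}-(1-\tau_j)\frac{\xi_{ijk}}{\varepsilon}.$$
Since $\tau_j\le1/2$, induction on $k$ gives $|\xi_{ijk}|\le2^kv_j\varepsilon$. It follows that $|m_i|\le C\varepsilon A_i$. Summing a geometric series also gives $|w_i^{(r)}|\le C\varepsilon v_{L_i}\tau_{L_i}^{-r}$ for $0\le r<n$. Using $a_j\le Cv_j$, we obtain
$$
|z_i|\le C\varepsilon A_i,\qquad|\bar x_i|\le C\varepsilon(A_i+P_{i-1}),\qquad|x|+|u|\le C\varepsilon P_n\le C\varepsilon U_L. \tag{16}
$$
These constants depend only on the design.

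Until some $|\rho_i|$ reaches $a_j$, the closed loop is a finite-dimensional equation with locally Lipschitz coefficients and bounded states. Letting $j\to\infty$ gives a pathwise unique solution on $[0,\zeta)$. If $\zeta<\infty$, then $L(t)\to\infty$ as $t\uparrow\zeta$.

Take $\Xi$ from Lemma 2 for the martingales in (15), and put $\Theta=\Xi+\log(1+t)$.

**Lemma 4.** Let $t<\zeta$. Suppose that the possibly random numbers $D,\Gamma\ge1$ satisfy
$$\Big|\rho_i+\frac{z_{i+1}+F_i}{\varepsilon}\Big|\le D,\qquad\frac{|\phi_i|}{\varepsilon}\le\Gamma\qquad\text{on }[0,t].$$
Then
$$
v_{L_i}\le16D\qquad\text{or}\qquad h_{L_i}\le C\Gamma^2(\Theta+\log\Gamma). \tag{17}
$$

*Proof.* Suppose $v_{L_i}>16D$. Then $L_i\ge3$, and $j=L_i-2$ satisfies $v_j\ge v_{L_i}/8>2D$.

After a change of sign if necessary, there is an interval $[s,s']\subset[0,t]$ on which $\rho_i$ passes from $a_j$ to $a_{j+1}$ without falling below $a_j$. There $S(\rho_i)\ge v_j$, so (15) gives
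$$N_i(s')-N_i(s)\ge d_{j+1}+\frac{v_j}2(s'-s)\ge\frac{d_j}2\Big(1+\frac{s'-s}{\tau_j}\Big).$$
Divide the interval into at most $1+(s'-s)/\tau_j$ pieces of length at most $\tau_j$. On one piece the increment is at least $d_j/2$. Since $d_j^2/\tau_j=h_j$, Lemma 2 and (11) give
$$h_j\le C\Gamma^2(\Theta+\log\Gamma+\log h_j).$$
The inequality $B\log h\le h/2+B\log(2B)$ absorbs the last term. Finally, $h_{L_i}=4h_j$. ∎

**Global existence in Case A.** Here the $A_i$ are bounded by $\sum_jd_j$. Fix $T$, and suppose that $L_1,\dots,L_{i-1}$ are bounded on $[0,T\wedge\zeta)$. By (16), so is $\bar x_i$. Assumption 2 then supplies finite $D$ and $\Gamma$ valid on this whole interval, and Lemma 4 bounds $L_i$. Induction on $i$ bounds $L$, so $\zeta>T$ almost surely.

**Regulation in Case A.** Suppose the plant has an equilibrium and $0<|x^0|\le R$. Work on $\{\Xi\le y\}$, with constants depending only on the design, the plant, $R$ and $y$. We prove by induction on $i$ that $h_{L_i(t)}\le C(1+t)^c$.

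If this holds for all indices below $i$, then (11) and (16) give
$$|\bar x_i(t)|\le C\varepsilon(t)(1+t)^c.$$
In particular, $\bar x_i$ stays in a fixed ball. On that ball, $|F_i|+|\phi_i|\le C|\bar x_i|$. Lemma 4 therefore applies with $D,\Gamma\le C(1+t)^c$. Since $h_j\le v_j^2$, either alternative in (17) proves the claim for $i$.

By (16), $|x|+|u|\le C|x^0|e^{-t}(1+t)^c\le C|x^0|e^{-t/2}$. The bound on $P\{\Xi>y\}$ does not depend on $x^0$, so Definition 3 follows. For $x^0=0$ the solution is identically zero.

**Global existence and regulation in Case B.** We consider two situations together.

1. The plant is arbitrary in $\mathcal P_q$ and $t\le T$. Constants may depend on $T$ and $x^0$.
2. The plant also has an equilibrium, $0<|x^0|\le R$, and $t$ is unrestricted. Constants may depend on $R$, but not on $x^0$ or $t$.

In the first situation $\varepsilon$ is bounded above and below. In the second, $\varepsilon\le R$, $|F_i|\le C(|\bar x_i|+|\bar x_i|^q)$ and $|\phi_i|\le C|\bar x_i|$. Put $Y_i=A_i+P_{i-1}\ge1$. For $t<\zeta$, in either situation, (16) allows us to take
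$$D=C(A_{i+1}+Y_i^q),\qquad\Gamma=CY_i.$$
The second alternative in (17), together with (12), gives $v_{L_i}\le C[Y_i^2(\Theta+\log Y_i)]^\nu$. Since $2\nu<q$, Young's inequality shows that both alternatives imply
$$
v_{L_i}\le C\big(A_{i+1}+Y_i^q+\Theta^c\big). \tag{18}
$$

We claim that
$$
P_i\le C(A_{i+1}+\Theta^c)\qquad(0\le i\le n). \tag{19}
$$
This is trivial for $i=0$. If it holds for $i-1$, then (18) gives
$$v_{L_i}\le C(A_{i+1}+A_i^q+\Theta^c).$$
Since $a_j^q/v_j\to0$, the term $CA_i^q$ is at most $v_{L_i}/2$ plus a constant. Hence $v_{L_i}\le C(A_{i+1}+\Theta^c)$.

For $l<i$, (12) gives $\tau_{L_l}^{-1}\le Cv_{L_l}^{q-1}\le CP_{i-1}^{q-1}$. Therefore
$$P_i\le v_{L_i}+CP_{i-1}^q\le v_{L_i}+C(A_i^q+\Theta^c)\le C(v_{L_i}+\Theta^c),$$
which proves (19).

Taking $i=n$ gives $P_n\le C\Theta^c$. In the first situation this bounds $L$, so there is no explosion. In the second, (16) gives
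$$|x|+|u|\le C|x^0|e^{-t}\big(\Xi+\log(1+t)\big)^c,$$
which proves regulation.

**The profile in both cases.** Let the plant be bounded, and fix $x^0$ and $T$. Apply Lemma 4 at time $T$ to an index with $L_i=L$. We may take $D=Ca_L$ and $\Gamma=C$. Since $a_j/v_j\to0$, the first alternative in (17) bounds $L$ by a constant. Thus in either alternative $h_L\le C\Xi$.

Given $h\ge2$, choose $j$ with $h_j\le h<2h_j$. On $\{\Xi\le h\}$ we have $L\le j+C$. The sequence $U_j$ is increasing and $U_{j+1}\le CU_j$. By (16) and (10),
$$u_T^*\le CU_L\le CU_j\le CU(h).$$
The tail bound for $\Xi$ proves (2). The range $1\le h<2$ is covered by increasing $C_0$.

The analysis is summarized as follows.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $U$ be positive and nondecreasing. Suppose either that $J(U)<\infty$ and $\mathcal C=\mathcal A$, or that $q>1$, $U(h)/h^\beta\to\infty$ and $\mathcal C=\mathcal P_q$. The controller (13)–(14), which uses neither $F$ nor $\phi$, has the following properties.

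(I) It is global for $\mathcal C$. Almost surely, it uses finitely many units on each bounded time interval.

(II) It regulates every plant in $\mathcal C$ that has an equilibrium.

(III) It has profile $U$ at $(F,x^0,T)$ for every bounded plant $F$, every $x^0$ and every $T>0$.

Combining the two theorems gives the sharp limits.

**Theorem 3.** Under Assumptions 1 and 2, fix a bounded plant $F^0$, an initial state with $x_1^0>\ell$, and $T>0$. Profiles and expectations below refer to these data.

(I) A controller that is global for $\mathcal A$ and has profile $U$ exists if and only if $J(U)<\infty$.

(II) Let $\lambda>0$. A controller that is global for $\mathcal A$ and satisfies $E\exp(c(u_T^*)^\lambda)<\infty$ for some $c>0$ exists if and only if $\lambda<1/n$.

(III) For $\mathcal P_q$ with $q>1$, the corresponding condition is $\lambda<1/\beta$.

*Proof.* Part (I) follows from Theorems 1 and 2. By Markov's inequality, a finite expectation in (II) or (III) gives profile $h^{1/\lambda}$. If $\lambda\ge1/n$, this implies profile $h^n$, and $J(h^n)=\infty$. If $\lambda\ge1/\beta$, it implies profile $h^\beta$. Theorem 1 excludes these for the respective classes.

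Conversely, apply Theorem 2 with $U(h)=h^s$, where $n<s<1/\lambda$ or $\beta<s<1/\lambda$. Since $s\lambda<1$, (2) makes the expectation finite. ∎

**Remark 2.** For $n\ge2$, a global controller for $\mathcal P_q$ can give the peak input a finite exponential moment exactly when $q<n/(n-1)$. By comparison, any fixed linear feedback has profile $\sqrt h$ on bounded plants, by Gronwall's inequality and Lemma 1. The heavier tails are forced by the guarantee for the other plants in the class.

## 5. Example study

Consider the second-order system
$$dx_1=(x_2+F_1)dt+\tanh(x_1)\,d\omega,\qquad dx_2=(u+F_2)dt+\sin(x_2)\,d\omega.$$
Assumption 1 holds for every $\ell>0$, so the lower bounds apply whenever $x_1^0>0$. Theorems 1 and 2 give the following limits on the profile of a global controller at the plant $F=0$.

| Prior information | Impossible profile | Attainable profile, for any $a>0$ |
|---|---|---|
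| Quadratic bound, unknown coefficient | $h$ | $h\log^a(1+h)$ |
| Cubic bound, unknown coefficient | $h^{5/4}$ | $h^{5/4}\log^a(1+h)$ |
| No growth bound | $h^2\log^3(1+h)$ | $h^2\log^{3+a}(1+h)$ |

For the last row with $a=1$, the summable widths $d_j=(4/(j+3))^{4/3}$ satisfy (10) with $\kappa=0.45$. The control law is
$$u=-\sum_j\Big(\frac{\xi_{1j1}-\xi_{1j2}}{\tau_j}+\xi_{2j2}\Big),\qquad\tau_j=2^{-j}d_j^2.$$
It regulates the system for all smooth $F_1(x_1)$ and $F_2(x_1,x_2)$ that vanish at the origin. By Theorem 1, every controller with that property has
$$E\exp\big(c\sqrt{u_T^*}\big)=\infty\qquad(c>0,\ T>0,\ x_1^0>0)$$
when $F_1=F_2=0$.

## 6. Conclusion

For stochastic strict-feedback systems with unit gains and noise satisfying Assumption 1, global control of unknown nonlinearities forces a heavy input tail even when the nonlinearities are absent. Without a growth bound, the attainable finite-horizon profiles are exactly those with $J(U)<\infty$. Under a polynomial bound of degree $q>1$, the critical exponent is $n-(2n-1)/(q+1)$. The matching controllers regulate every plant in their class that has an equilibrium.

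The results do not cover state-dependent control gains, or coefficients $\phi_1$ such as the $x_1\cos x_1$ used in the simulation of [5]. For the polynomial class, we also do not classify irregular profiles for which $U(h)/h^\beta$ is unbounded but does not tend to infinity.
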